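\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title{Scheduling Elastic and Inelastic Traffic Without Frame Synchronization: The Worst-Case Utility--Backlog Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jaramillo and Srikant showed that a wireless network carrying best-effort and real-time traffic can be operated within $O(\epsilon)$ of the optimal utility with queues and service deficits of size $O(1/\epsilon)$. Their theorem needs all real-time packets to arrive and expire together, in frames. We remove this requirement and allow arrivals in any slot, with individual deadlines of up to $D$ slots. We assume single-hop flows, i.i.d.\ arrivals and observed channel states with finite variance, and a fixed Slater margin. For $n$ queues and deficit counters, we give an algorithm that comes within a fraction $O(\epsilon)$ of the reward scale from the best causal policy, with time-average backlog $O\big((D/\epsilon)\min\{\sqrt n,1/\epsilon\}\big)$ per counter. The bound involves no mixing time, and the algorithm needs only bounds on the traffic scale, the reward scale and the margin. For $D\ge2$ we prove a matching worst-case lower bound for all causal policies. The learning time is polynomial when the inputs are bounded, but the computation is exponential in the network size.
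\end{abstract}

\section{Introduction}

A wireless network that carries real-time and best-effort flows must deliver a prescribed fraction of the real-time packets before their deadlines and share the remaining capacity fairly. Jaramillo and Srikant \cite{JS} solved this problem for general interference, using the frame model and the deficit counters of Hou, Borkar and Kumar \cite{HBK}. Their main theorem gives a utility gap $O(\epsilon)$, with queues and deficits of size $O(1/\epsilon)$. It assumes that every real-time packet arrives when a frame starts and expires when that frame ends. The extension in \cite{JSY} allows different deadlines, but they still fall inside one frame whose arrivals are known in advance.

Without this synchronization, a scheduling decision changes which packets are available later, and much less is known. Largest-deficit-first \cite{Kang} and the randomized schedulers of Tsanikidis and Ghaderi \cite{TG} guarantee a fraction of the capacity region; the latter achieve more than $1-1/e$ in collocated networks and more than $1/2$ in general graphs. The whole region can be described by a Markov decision process \cite{Deng,SK}. Backlog bounds obtained by running a stationary policy of that process involve its mixing time, and an optimal policy need not mix at all. Neely and Supittayapornpong \cite{NS} avoid mixing times by emptying the buffers with probability $\phi$ in each slot. Their method gives a gap $O(\phi+1/(\phi V))$ and a backlog $O(V+1/\phi)$, so a gap $\epsilon$ costs a backlog $O(1/\epsilon^2)$. This is the best distribution-independent tradeoff we know that applies to our problem. Tradeoffs better than $1/\epsilon$ are known under structural assumptions for networks without expiring packets \cite{Neely06,HN}. Recent work on learning constrained decision processes \cite{YBL} bounds regret and cumulative violation rather than backlog.

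Let $n$ be the number of queues and deficit counters, and let packets live for at most $D$ frames. The model of \cite{JS} has $D=1$, and frames of a single slot give unsynchronized traffic. For i.i.d.\ inputs with finite variance, known channel states and a fixed Slater margin, our contributions are the following.
\begin{enumerate}
\item We extend the guarantee of \cite{JS} to every $D$. A normalized gap $O(\epsilon)$ is achieved with time-average backlog per counter of order $\epsilon^{-1}(1+(D-1)\min\{\sqrt n,1/\epsilon\})$. For a given network this improves $1/\epsilon^2$ to $1/\epsilon$.
\item The algorithm is given three scale parameters and no other statistics. For bounded inputs its guarantees hold after polynomially many frames, although the number of buffer states is exponential.
\item For $D\ge2$ we show that this backlog is optimal in the worst case, jointly in $\epsilon$, $n$, $D$ and the traffic scale. Thus, for small $\epsilon$, letting packets cross one frame boundary costs a factor of order $\sqrt n$.
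\end{enumerate}
The main tool is a Metropolis rule that decides when to restart a simulated buffer. It builds on the guided walk of Gustafson \cite{Gus} and on the way Smirnov and Vershynin \cite{SV} confine a random walk to a cube by discarding steps. In our setting the steps are dependent and cannot be discarded, so a rejection replaces the buffer instead.

Our algorithm solves a dynamic program of exponential size. It does not replace the simpler schedulers of \cite{TG}, which also allow Markov traffic. For $D=1$ we recover the order of the tradeoff in \cite{JS} and do not improve it.

\section{Network Model}

There is a finite set $\mathcal L$ of links with an arbitrary interference graph, and all flows are single-hop. A frame has $T\ge1$ slots. The \emph{input} $\omega(k)=(a,\tilde a,c)$ is observed at the start of frame $k$ and has three parts.
\begin{itemize}
\item $a_{l,s}$ inelastic packets arrive at link $l$ and must be sent within $s$ slots, for $1\le s\le DT$. We write $a_l=\sum_s a_{l,s}$ and $\lambda_l=E[a_l]$.
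\item $\tilde a_l$ is binomial with parameters $a_l$ and $1-p_l$, where $p_l$ is the permitted loss probability.
\item Link $l$ can send $c_l$ packets per slot during the frame.
\end{itemize}
Inputs are integer valued, i.i.d.\ across frames, and have finite variance. Their components may be dependent. With $T=1$, packets arrive in arbitrary slots with deadlines of up to $D$ slots.

The \emph{buffer} $b$ counts, by link and remaining deadline, the inelastic packets left from earlier frames. An \emph{action} $u$ consists of a schedule, a set of inelastic packets to discard at the end of the frame, and admission rates. A schedule activates non-interfering links in each slot and sends each inelastic packet at most once, before it expires. Let $I_{il}$ be the number of inelastic packets sent on link $l$, and $I_{el}$ the elastic service offered to it.

Each link with an elastic flow has an admission rate $x_l\in[X_{\min},X_{\max}]$, where $X_{\min}\ge0$ and $X_{\max}$ is a positive integer. It admits $\tilde a_{el}\in\{\lfloor x_l\rfloor,\lceil x_l\rceil\}$ packets, rounded independently with mean $x_l$. Its utility $U_l$ is continuous and concave on this interval, and we add a constant to make it nonnegative. Given weights $w_l\ge0$, the reward of a frame is
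\[
r=\sum_l U_l(x_l)+\sum_l w_lI_{il}.
\]

Each link with $p_l<1$ has a deficit counter, with increment $\tilde a_l-I_{il}$. Each elastic flow has a queue, with increment $\tilde a_{el}-I_{el}$. We call all of these \emph{counters}, and their number is $n$, with $1\le n\le2|\mathcal L|$. Writing $f_j$ for the increment of counter $j$,
\[
z_j(k+1)=[z_j(k)+f_j(k)]^+,\qquad \bar z=\frac1n\sum_j z_j .
\]
The buffer and the counters are initially empty. A \emph{policy} is causal and may be randomized.

For a deficit counter at link $l$ put $\alpha_j(\omega)=\max\{a_l,Tc_l\}$, and for a queue put $\alpha_j(\omega)=\max\{X_{\max},Tc_l\}$. Both $|f_j|$ and the service to counter $j$ are at most $\alpha_j$. Let $\rho(\omega)$ be the largest reward possible under input $\omega$, over all buffers and actions. We fix $A\ge1$ and $G>0$ with
\begin{equation}\label{scales}
E[\alpha_j^2]\le A^2\ \text{ for all }j,\qquad E[\rho]\le G .
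\end{equation}
The \emph{size} of an input is $|\omega|=\max\{X_{\max},\rho(\omega)/G,\max_l a_l,T\max_l c_l\}$. It has a finite second moment. For vectors $|\cdot|$ is the Euclidean norm, and for random variables $\norm{X}=(E[X^2])^{1/2}$.

\section{Problem Formulation}

A \emph{plan} is a joint law of $(b,\omega,u)$ with three properties: $u$ is feasible for $(b,\omega)$; $\omega$ has the input law and is independent of $b$; and the next buffer has the same law as $b$. Mixtures of plans are plans. The static problem is
\begin{equation}\label{static}
r^*=\sup\{E[r]:\ \text{plans with }E[f_j]\le0\text{ for all }j\}.
\end{equation}
If $D=1$, the buffer is always empty and constant admission rates are optimal by concavity. Then (\ref{static}) is the static problem of \cite{JS}, with rates restricted to $[X_{\min},X_{\max}]$.

We assume a Slater margin $\delta>0$:
\begin{equation}\label{slater}
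\text{some plan has }E[f_j]\le-\delta A\text{ for all }j .
\end{equation}
Necessarily $\delta\le1$. The theorem in \cite{JS} asks for such slack at the optimal point itself. That implies (\ref{slater}), but it cannot hold for strictly increasing utilities.

The first lemma shows that no policy with stable counters earns more than $r^*$.

\begin{lemma}\label{converse}
Under (\ref{scales}) and (\ref{slater}), every policy satisfies, for all $K$,
\[
\frac1K\sum_{k=1}^K E[r(k)]\le r^*+\frac{G\max_jE[z_j(K+1)]}{K\delta A}.
\]
\hfill$\diamond$
\end{lemma}

\section{Solution Using Buffer Splicing}

Fix $0<\epsilon\le1/30$ and define
\begin{equation}\label{params}
\eta=\epsilon\delta,\qquad h=1+(D-1)\min\{\sqrt n,1/\eta\},\qquad M=\lceil h/\eta^2\rceil,\qquad B=\eta AM .
\end{equation}
Then $Ah/\eta\le B\le2Ah/\eta$. We will work with blocks of $M$ frames, and $B$ will be the scale of the backlog.

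A plan has the right mean increments, but a single trajectory of it can favor one group of links for an arbitrarily long time. A controller can correct this by pretending that its buffer has some other content, filled with dummy packets. We call this a \emph{splice}. The dummies expire within $D-1$ frames, so a loss of order $\eta$ pays for one splice every $D/\eta$ frames. Splicing periodically gives a backlog of order $AD/\eta^2$. Splicing at times that depend on the accumulated imbalance gives $AD\sqrt n/\eta$. The next lemma takes the better of the two.

\begin{lemma}\label{track}
Assume (\ref{scales}), and take any plan, with mean increments $\bar f_j$ and mean reward $\bar r$. There is a policy for $M$ frames, starting from an empty buffer, such that
\[
\frac1M\sum_{t=1}^ME[r(t)]\ge\bar r-3\eta G,\qquad
\Big\|\max_{t\le M}\Big|\sum_{s=1}^t\big(f_j(s)-\bar f_j\big)\Big|\Big\|_2\le28B\quad\text{for all }j .
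\]
\hfill$\diamond$
\end{lemma}

This policy depends on the input law. It serves only as a benchmark for the algorithm of the next section.

\section{Dynamic Algorithm and Its Convergence Analysis}

\subsection{Scheduler and Congestion Controller}

Number the frames of a block $1,\dots,M$. With $V(z)=|z|^2/(2nB^2)$, the \emph{cost} of the block is
\begin{equation}\label{cost}
J=\frac1M\sum_{t=1}^M\Big[\frac{\epsilon\bar z(t)}{B}-\frac{r(t)}G\Big]+\epsilon\big[V(z(M+1))-V(z(1))\big].
\end{equation}
This is a drift-plus-penalty expression \cite{NeelyBook}. We keep the drift exact, so that decisions inside a block respond to the current counters.

To \emph{idle} means to send nothing and admit at rate $X_{\min}$. The algorithm idles in the first block and discards the buffer at the end of every block. In the block that follows frame $k\ge M$ it does the following.
\begin{enumerate}
\item Set $R=X_{\max}k^{1/8}$. Let $\omega^R=\omega$ if $|\omega|\le R$. Otherwise let $\omega^R$ be the null input, which has no arrivals and zero channel rates.
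\item Put $\hat H_{M+1}(b,z)=\epsilon V(z)$. For $t=M,\dots,1$ and $|\omega|\le R$, compute
\begin{align}
\hat Q_t(b,z,\omega)&=\min_u\Big\{\frac1M\Big[\frac{\epsilon\bar z}B-\frac rG\Big]+E\big[\hat H_{t+1}(b',z')\big]\Big\},\label{dp}\\
\hat H_t(b,z)&=\frac1k\sum_{s=1}^k\hat Q_t(b,z,\omega(s)^R).\notag
\end{align}
Here $(b',z')$ is the next state, and the expectation is over the rounding of admissions.
\item In frame $t$ of the block, use a minimizer of (\ref{dp}). Once an input of size greater than $R$ occurs, idle until the block ends.
\end{enumerate}
Only finitely many states are reachable in a block. The minimum exists because there are finitely many schedules and discard sets and the objective is continuous in $x$. The algorithm uses $A$, $G$ and $\delta$, but not the input law.

\subsection{Convergence Results}

We state the results here and prove them in the appendices. All of them assume (\ref{scales}), (\ref{slater}) and (\ref{params}). Lemma \ref{track} first yields a policy with negative drift.

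\begin{lemma}\label{drift}
For every initial counter vector $z$ there is a policy for one block, starting from an empty buffer, with
\[
E[J]\le-\frac{r^*}G+2500\epsilon-\frac{\epsilon\bar z}B .
\]
\hfill$\diamond$
\end{lemma}

The last term absorbs the error made by using samples in place of the input law.

\begin{lemma}\label{learn}
There is a finite $k_0$ such that, in every block that follows a frame $k\ge k_0$, the algorithm has
\[
E[J]\le-\frac{r^*}G+2502\epsilon .
\]
If $|\omega|\le S_0$ almost surely, then $k_0$ is at most a fixed polynomial in $|\mathcal L|,D,T,S_0,A,1/\epsilon,1/\delta$.
\hfill$\diamond$
\end{lemma}

Summing over blocks gives our main result.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Assume (\ref{scales}) and (\ref{slater}), and let $0<\epsilon\le1/30$. There is a finite $K_0$ such that, for all $K\ge K_0$, the algorithm satisfies
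\begin{align}
r^*-\frac1K\sum_{k=1}^KE[r(k)]&\le C\epsilon G,\label{gap}\\
\frac1K\sum_{k=1}^KE[\bar z(k)]&\le\frac{CA}{\epsilon\delta}\Big(1+(D-1)\min\Big\{\sqrt n,\frac1{\epsilon\delta}\Big\}\Big).\label{backlog}
\end{align}
It also meets every delivery requirement:
\[
\liminf_{K\to\infty}\frac1K\sum_{k=1}^KE[I_{il}(k)]\ge\lambda_l(1-p_l)\quad\text{for all }l .
\]
If $|\omega|\le S_0$ almost surely, then $K_0$ is at most a fixed polynomial in $|\mathcal L|,D,T,S_0,A,1/\epsilon,1/\delta$.
\hfill$\diamond$
\end{theorem}

For $D=1$ the right side of (\ref{backlog}) is $CA/(\epsilon\delta)$, as in the drift analysis of \cite{JS}. Our backlog bound is on the time average, whereas \cite{JS} bounds the limit superior of the mean.

\section{A Matching Lower Bound}

Both terms of the minimum in (\ref{backlog}) are necessary, and so are the factors $A$ and $D$.

\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ with the following property. Let $D\ge2$ and $A\ge1$ be integers, let $n\ge2$ be even, and let $0<\epsilon\le10^{-7}$. There is a network with $T=1$, deterministic packet arrivals and channels, $n$ counters and $O(nD+D^3\log(nD))$ links, which satisfies (\ref{scales}) and (\ref{slater}) with $G=2$ and $\delta=1/2$, and in which every policy with
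\[
\liminf_{K\to\infty}\frac1K\sum_{k=1}^KE[r(k)]\ge r^*-\epsilon G
\]
has
\[
\liminf_{K\to\infty}\frac1K\sum_{k=1}^KE[\bar z(k)]\ge c_0\,\frac{AD}\epsilon\min\Big\{\sqrt n,\frac1\epsilon\Big\}.
\]
\hfill$\diamond$
\end{theorem}

The policy may know the whole network and its statistics. Apply Theorem \ref{main} with $\epsilon/C$ in place of $\epsilon$. For any fixed $\delta\le1/2$ and small $\epsilon$, the two theorems then determine the worst-case backlog up to a constant factor. For $D=2$ the network has $O(n)$ links. Its total deficit is $\Omega(An^{3/2}/\epsilon)$ when $\epsilon\le1/\sqrt n$, against $O(An/\epsilon)$ for any synchronized network with the same $A$ and $\delta$.

In the construction there are $m$ periodic schedules with full reward, and each change of schedule loses a reward of order $D$. A near-optimal policy therefore keeps a schedule for about $D/\epsilon$ slots. The schedules serve the links in nearly orthogonal patterns, so their imbalances accumulate to $\sqrt m$ times that duration.

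\section{Conclusions}

Frame synchronization is not needed for an $O(\epsilon)$ utility gap with $O(1/\epsilon)$ backlog. With i.i.d.\ inputs, known channel states and a fixed Slater margin, its removal multiplies the worst-case backlog bound by a factor of order $D\min\{\sqrt n,1/\epsilon\}$, and no causal policy avoids this. We have not determined the optimal dependence on $\delta$, and we have not treated Markov inputs or unknown channel states. It also remains open which interference graphs admit the same tradeoff with polynomial computation.

\appendices

\section{Proof of Lemma \ref{converse}}

Modify the policy so that it discards all packets at the end of frame $K$. This changes no reward or increment up to that frame, and $b(1)$ and $b(K+1)$ are both empty. If $k$ is uniform on $\{1,\dots,K\}$, the law of $(b(k),\omega(k),u(k))$ is therefore a plan. Its mean reward $\bar r\le G$ is the average in the lemma.

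Since $z_j(K+1)\ge\sum_{k\le K}f_j(k)$, its mean increments are at most $y=\max_jE[z_j(K+1)]/K$. Mix it with the plan of (\ref{slater}), giving the latter the weight $\theta=y/(y+\delta A)$. The mixture is feasible in (\ref{static}) and rewards are nonnegative, so $(1-\theta)\bar r\le r^*$. Hence $\bar r\le r^*+\theta G\le r^*+Gy/(\delta A)$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{track}}

Let $\mu$ be the law of the buffer under the plan. The policy keeps a virtual buffer $b(t)$, which receives the real arrivals. In frame $t$ it draws a virtual action from the conditional law of the plan given $(b(t),\omega(t))$. Let $g(t)$ be the resulting virtual increment.

A splice at the start of a frame replaces the virtual buffer by one made of dummy packets. The real packets it held are never sent. The initial virtual buffer counts as a splice. The real action is the virtual action with the dummies omitted, which is feasible.

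Let $\mathcal F_t$ be the history just before $\omega(t)$ is revealed. Let $\tau_t=1$ if a splice occurred at the start of one of the frames $t-D+2,\dots,t$, and $\tau_t=0$ otherwise. Then $\tau_t$ is $\mathcal F_t$-measurable, and there are no dummies when $\tau_t=0$. Consequently
\begin{equation}\label{dummy}
|f_j(t)-g_j(t)|\le\tau_t\alpha_j(\omega(t)),
\end{equation}
and the real reward is at least the virtual reward minus $\tau_t\rho(\omega(t))$.

In both constructions below, $b(t)$ has law $\mu$ and is independent of $\omega(t)$. The virtual reward thus has mean $\bar r$, and the reward bound follows once we show $E[\sum_t\tau_t]\le3\eta M$. Write $W_j$ for the maximum in the lemma. We will use $A\sqrt M\le B$, which holds because $M\ge\eta^{-2}$.

\subsection{The case $D=1$ or $\sqrt n>1/\eta$}

Here $h=1+(D-1)/\eta$. Put $\ell=\lceil h\rceil\le\min\{2h,M\}$, and splice every $\ell$ frames to an independent sample of $\mu$. There are at most $2M/\ell$ splices, so $\sum_t\tau_t\le2M(D-1)/\ell\le2\eta M$.

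Within one residue class of $t$ modulo $\ell$, the variables $g_j(t)-\bar f_j$ are independent, centered, and have variance at most $A^2$. Apply Doob's $L^2$ inequality to each class and add the results. With (\ref{dummy}) and $h\le\eta^2M$, this gives
\[
\norm{W_j}\le2A\ell\sqrt{2M/\ell}+2\eta MA\le4A\sqrt{Mh}+2B\le6B .
\]

\subsection{The case $D\ge2$ and $\sqrt n\le1/\eta$}

Here $h\ge\max\{D,D\sqrt n/2\}$. Put
\[
\beta=\eta/D,\qquad \Delta=5A\sqrt n/\beta .
\]
Then $M\beta\ge1$ and $\Delta\le10B$. Define $\psi(y)=\prod_j\Delta^{-1/2}\cos(\pi y_j/2\Delta)$ on $[-\Delta,\Delta]^n$, and $\psi=0$ elsewhere. The function $\varphi=\psi^2$ is a probability density.

\emph{The splicing rule.} Draw $Y(1)\sim\varphi$ and $b(1)\sim\mu$ independently. Let $\Pi$ be the joint law of the increment and the next buffer under the plan. After frame $t$, let $\xi=(g(t),b')$ be the virtual increment and the next virtual buffer. Simulate an independent pair $\xi^*=(g^*(t),b^*)\sim\Pi$, and set $v(t)=g(t)-g^*(t)$.
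\begin{itemize}
\item With probability $\min\{1,\varphi(Y(t)+v(t))/\varphi(Y(t))\}$, \emph{accept}: set $Y(t+1)=Y(t)+v(t)$ and $b(t+1)=b'$.
\item Otherwise \emph{reject}: set $Y(t+1)=Y(t)$ and splice to $b(t+1)=b^*$.
\end{itemize}

\emph{Invariance.} We claim that $(Y(t),b(t))\sim\varphi\otimes\mu$ for all $t$. If this holds at $t$, then $(Y(t),\xi,\xi^*)\sim\varphi\otimes\Pi\otimes\Pi$. The map
\[
(y,\xi,\xi^*)\mapsto(y+g-g^*,\xi^*,\xi)
\]
is an involution that preserves the product of Lebesgue measure and $\Pi\otimes\Pi$. Applying it with the above acceptance probability is a Metropolis step. The step preserves $\varphi\otimes\Pi\otimes\Pi$, because the accepted mass $\min\{\varphi(y),\varphi(y+g-g^*)\}$ is the same at a point and at its image. Whether it accepts or rejects, $Y(t+1)$ is the first coordinate of the resulting triple and $b(t+1)$ is the buffer in the third coordinate. The buffer marginal of $\Pi$ is $\mu$, so the claim follows.

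\emph{Rejections.} Let $\beta_t$ be the rejection probability given $Y(t)$ and $v(t)$. Since $(1-s^2)^+\le2|1-s|$ for $s\ge0$, and $Y(t)$ is independent of $v(t)$,
\[
E[\beta_t^2\mid v(t)=v]\le4\int(\psi(y)-\psi(y+v))^2dy\le4\int\langle v,\nabla\psi\rangle^2dy=\frac{\pi^2|v|^2}{\Delta^2}.
\]
For the equality, $\int(\partial_j\psi)^2=(\pi/2\Delta)^2$ and the mixed terms vanish by symmetry. As $E|v(t)|^2\le2nA^2$ and $\pi\sqrt2<5$, we obtain
\begin{equation}\label{reject}
\norm{\beta_t}\le\beta .
\end{equation}

\emph{Fluctuations.} Let $\chi_t$ be the indicator of rejection. By construction,
\begin{equation}\label{identity}
g(t)=g^*(t)+Y(t+1)-Y(t)+\chi_tv(t).
\end{equation}
If each $X_t$ is $\mathcal F_{t+1}$-measurable, orthogonality of martingale differences gives
\begin{equation}\label{comp}
\Big\|\sum_tX_t\Big\|_2\le\Big\|\sum_tE[X_t\mid\mathcal F_t]\Big\|_2+\Big(\sum_tE[X_t^2]\Big)^{1/2}.
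\end{equation}
We apply this three times. First, by (\ref{reject}), $\norm{\sum_t\chi_t}\le M\beta+\sqrt{M\beta}\le2M\beta$. Since $\sum_t\tau_t\le(D-1)(1+\sum_t\chi_t)$,
\[
\Big\|\sum_t\tau_t\Big\|_2\le3(D-1)M\beta\le3\eta M ,
\]
which proves the reward bound. Second,
\[
\Big\|\sum_t\tau_t\alpha_j(\omega(t))\Big\|_2\le3A(D-1)M\beta+A\sqrt M .
\]
Third, $E[v_j(t)^2\mid\mathcal F_t]\le4A^2$, so Cauchy--Schwarz gives $E[\chi_t|v_j(t)|\mid\mathcal F_t]\le2A\,E[\beta_t^2\mid\mathcal F_t]^{1/2}$. Hence
\[
\Big\|\sum_t\chi_t|v_j(t)|\Big\|_2\le2AM\beta+2A\sqrt M .
\]
The last two bounds add up to at most $3ADM\beta+3A\sqrt M\le6B$.

Now sum (\ref{identity}) and use (\ref{dummy}). The terms in $Y$ telescope to at most $2\Delta\le20B$ in each coordinate. The $g_j^*(t)$ are i.i.d.\ with mean $\bar f_j$, so by Doob's inequality they contribute at most $2A\sqrt M\le2B$. Therefore $\norm{W_j}\le28B$. \hfill$\blacksquare$

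\section{Proof of Lemma \ref{drift}}

Take a feasible plan with reward at least $r^*-\epsilon G$. Mix it with the plan of (\ref{slater}), giving the latter the weight $30\epsilon$. The mixture has $\bar f_j\le-30\eta A$ and $\bar r\ge r^*-31\epsilon G$. The policy of Lemma \ref{track} for this plan has average reward at least $r^*-34\epsilon G$.

Let $\Sigma_t=\sum_{s\le t}f_j(s)$. The counter recursion gives
\[
z_j(t+1)=\max\Big\{z_j+\Sigma_t,\ \max_{1\le s\le t}(\Sigma_t-\Sigma_s)\Big\}.
\]
With $W_j$ as in the previous proof, it follows that
\[
z_j(t)\le z_j+2W_j,\qquad z_j(M+1)\le\max\{z_j-30B+W_j,\ 2W_j\}.
\]
Using $\norm{W_j}\le28B$, we get $E[\bar z(t)]\le\bar z+56B$ and
\[
E[z_j(M+1)^2]\le E[(z_j-30B+W_j)^2]+4E[W_j^2]\le z_j^2-4Bz_j+4820B^2 .
\]
The expected change in $V$ is therefore at most $2410-2\bar z/B$. Substituting in (\ref{cost}) proves the lemma, since $34+56+2410=2500$. \hfill$\blacksquare$

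\section{Proof of Lemma \ref{learn}}

We use the usual error analysis of empirical dynamic programming \cite{KS}. Because the inputs are exogenous, each sample can be used at every state, as in \cite{Sinclair}.

Let $S=\norm{\,|\omega|\,}\ge1$. Let $z$ be the counter vector at the start of the block, and let $\Gamma\ge1$ be the sum of the sizes of its $M$ inputs. Each counter moves by at most $\Gamma$ during the block. Since $B\ge1$, the absolute values of the running terms in (\ref{cost}) and of the drift term add up, under any policy, to at most
\begin{equation}\label{envelope}
2(1+\bar z)\Gamma^2 .
\end{equation}

\emph{Clipping.} Let $O$ be the event that some input of the block has size greater than $R$. Extend any policy to inputs outside the support by idling. Its runs on the true and on the clipped inputs agree outside $O$. The null input has the smallest possible size, so (\ref{envelope}) bounds both costs. Their expectations differ by at most $4(1+\bar z)E[\Gamma^2\one_O]$. The same bound compares the algorithm with the run of the minimizers of (\ref{dp}) on clipped inputs.

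\emph{Sampling.} Fix $z$ for the moment, and subtract the constant $\epsilon V(z)$ from the terminal cost. Let $H_t,Q_t$ be defined like $\hat H_t,\hat Q_t$, with the true law of $\omega^R$ in place of the empirical law. Consider the states $(t,b,y)$, where $y$ is the current counter vector, that are reachable from $z$ and an empty buffer under inputs of size at most $R$. At these states, (\ref{envelope}) gives $|Q_t|\le2(1+\bar z)M^2R^2$.

A reachable buffer has at most $|\mathcal L|DT$ entries, each at most $DR$, and $|y_j-z_j|\le MR$. Let $\mathcal N$ be the number of tuples $(z,t,b,y)$ with $\max_jz_j\le k^3$. Then
\[
\ln\mathcal N=O\big(|\mathcal L|DT\ln(2DMRk)\big).
\]
By Hoeffding's inequality and a union bound, with probability at least $1-k^{-4}$ all these tuples satisfy
\begin{equation}\label{hoeff}
\Big|\frac1k\sum_{s=1}^kQ_t(b,y,\omega(s)^R)-H_t(b,y)\Big|\le(1+\bar z)e_k',\qquad
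e_k'=2M^2R^2\sqrt{\frac{2\ln(2k^4\mathcal N)}k}.
\end{equation}
The bound is uniform in $z$, so it applies to the actual counters, even though they depend on the samples.

Given (\ref{hoeff}), backward induction yields $|\hat H_t-H_t|\le(M+1-t)(1+\bar z)e_k'$ on reachable states. The action chosen at stage $t$ is then within $2(M-t)(1+\bar z)e_k'$ of the minimum defining $Q_t$. Summing over $t$, the computed policy is within $M^2(1+\bar z)e_k'$ of the best policy for clipped inputs.

\emph{Conclusion.} Let $\mathcal E$ be the event that (\ref{hoeff}) holds and the actual counters are at most $k^3$. It is determined by the first $k$ frames. On $\mathcal E$, Lemma \ref{drift} and two uses of the clipping bound give
\[
E[J\mid\text{first $k$ frames}]\le-\frac{r^*}G+2500\epsilon-\frac{\epsilon\bar z}B+(1+\bar z)e_k,
\qquad e_k=M^2e_k'+8E[\Gamma^2\one_O].
\]
We have $e_k\to0$, because $R^2/\sqrt k=X_{\max}^2k^{-1/4}$ and $E[\Gamma^2]\le M^2S^2<\infty$. Once $e_k\le\epsilon/B$, the right side is at most $-r^*/G+2501\epsilon$.

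Next, $\norm{\max_jz_j}\le kS$. Chebyshev's inequality gives $Pr(\mathcal E^c)\le2S^2k^{-4}$, and Cauchy--Schwarz gives $E[(1+\bar z)\one_{\mathcal E^c}]\le3S^2/k$. Using (\ref{envelope}) on $\mathcal E^c$, and $r^*\le G$,
\[
E[J]\le-\frac{r^*}G+2501\epsilon+\frac{2S^2}{k^4}+\frac{6M^2S^4}k .
\]
This proves the bound for large $k$. If $|\omega|\le S_0$, then $O$ has probability zero for $k\ge S_0^8$, and every remaining condition on $k$ holds beyond a polynomial threshold. \hfill$\blacksquare$

\section{Proof of Theorem \ref{main}}

Let $K$ be a multiple of $M$, and sum (\ref{cost}) over the first $K/M$ blocks. Lemma \ref{learn} covers all but at most $k_0$ of them. By (\ref{envelope}), each of the others has $E[J]\le2(1+k_0S)M^2S^2$. Hence, for $K\ge3k_0(1+k_0S)M^3S^2/\epsilon$,
\begin{equation}\label{summed}
\frac1K\sum_{k=1}^KE\Big[\frac{\epsilon\bar z(k)}B-\frac{r(k)}G\Big]+\frac{\epsilon M}KE[V(z(K+1))]\le-\frac{r^*}G+2503\epsilon .
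\end{equation}
Dropping the nonnegative terms in $\bar z$ and $V$ gives (\ref{gap}).

Put $\zeta=\max_jE[z_j(K+1)]$, so that $E[V(z(K+1))]\ge\zeta^2/(2nB^2)$. Combining (\ref{summed}) with Lemma \ref{converse},
\[
\frac\epsilon{BK}\sum_{k=1}^KE[\bar z(k)]\le2503\epsilon+\frac1K\Big[\frac\zeta{\delta A}-\frac{\epsilon M\zeta^2}{2nB^2}\Big]\le2503\epsilon+\frac{n\epsilon M}{2K}.
\]
The last step maximizes over $\zeta$ and uses $B=\epsilon\delta AM$. For $K\ge nM$ the average backlog is thus at most $2504B$, which gives (\ref{backlog}).

Since $E[r(k)]\le G$, inequality (\ref{summed}) also shows that $\zeta=O(\sqrt K)$ as $K\to\infty$. The delivery requirements follow from $\sum_{k\le K}E[f_j(k)]\le\zeta$.

For general $K\ge M/\epsilon$, round $K$ down to a multiple of $M$ for the rewards and deliveries, and up for the backlog. All summands are nonnegative, so only the constant $C$ changes. The thresholds on $K$ are polynomial whenever $k_0$ and $S$ are. \hfill$\blacksquare$

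\section{Proof of Theorem \ref{lower}}

Let $m$ be the largest even integer not exceeding $\max\{2,\min\{n/128,(128\epsilon)^{-2}\}\}$. Then $\sqrt m\le1/(128\epsilon)$ and $\sqrt m=\Omega(\min\{\sqrt n,1/\epsilon\})$. Also, either $m=2$ or $n\ge128m$. For $\nu\in\mathbb R^m$, let $\nu^\perp$ be its projection orthogonal to the all-ones vector.

We first need a random embedding of $\ell_2$ into $\ell_1$, in the spirit of \cite{Sch}.

\begin{fact}\label{signs}
There are $\sigma_1,\dots,\sigma_{n/2}\in\{-1,1\}^m$, each with coordinate sum zero, such that
\[
\frac2n\sum_l|\langle\sigma_l,\nu\rangle|\ge\frac14|\nu^\perp|\quad\text{for all }\nu\in\mathbb R^m.
\]
\hfill$\diamond$
\end{fact}

\begin{IEEEproof}
For $m=2$ take every $\sigma_l=(1,-1)$. Otherwise draw the $\sigma_l$ independently, as follows: pair the coordinates uniformly at random, and give each pair opposite signs by a fair coin.

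It suffices to consider unit vectors $\nu=\nu^\perp$. Let $Z$ be the sum of $(\nu_i-\nu_{i'})^2$ over the pairs. Then $Z\le2$ and $E[Z]=m/(m-1)\ge1$. Khintchine's inequality, with the constant $1/\sqrt2$ of \cite{Szarek}, gives
\[
E|\langle\sigma_l,\nu\rangle|\ge E[\sqrt Z]/\sqrt2\ge E[Z]/2\ge1/2 .
\]
Let $\varepsilon_l$ be independent fair signs. Symmetrization and the contraction principle \cite{LT} give
\[
E\sup_\nu\Big(E|\langle\sigma_1,\nu\rangle|-\frac2n\sum_l|\langle\sigma_l,\nu\rangle|\Big)\le2E\Big|\frac2n\sum_l\varepsilon_l\sigma_l\Big|\le2\sqrt{\frac{2m}n}\le\frac14 .
\]
Some outcome therefore has the required property.
\end{IEEEproof}

\subsection{The network}

Let $\Phi$ be a list of $\lceil33D^2\ln(mD+1)\rceil$ vectors in $\mathbb Z_D^m$, to be chosen below. There are no elastic flows, and there are three kinds of links.
\begin{itemize}
\item \emph{Selectors} $(i,\tau)$, with $1\le i\le m$ and $\tau\in\mathbb Z_D$. Each receives one packet per slot with deadline 1, and has rate 1, weight 1 and $p=1$. All selectors interfere with each other.
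\item \emph{Guards} $(\phi,\gamma)$, with $\phi\in\Phi$ and $\gamma\in\mathbb Z_D$. Each receives one packet per slot with deadline $D$, and has rate $D$, weight $1/(D|\Phi|)$ and $p=1$. Guards belonging to the same entry of $\Phi$ interfere with each other. Guard $(\phi,\gamma)$ interferes with selector $(i,\tau)$ unless $\gamma=\tau+\phi_i$.
\item \emph{Data links} $(l,\pm)$, with $1\le l\le n/2$. Each receives $A$ packets per slot with deadline 1, and has rate $A$, weight 0 and $p=1/2$. Link $(l,\pm)$ interferes with selector $(i,\tau)$ unless $\sigma_{li}=\pm1$.
\end{itemize}
There is no other interference. Only the $n$ data links have counters, and the number of links is as claimed. In any slot the selectors earn at most 1 and the guards earn at most 1, so (\ref{scales}) holds with $G=2$. Serving all data links in every slot gives (\ref{slater}) with $\delta=1/2$.

Now choose $i$ and an initial phase uniformly, let $\tau$ advance by one in every slot, and activate selector $(i,\tau)$ together with all links compatible with it. Each guard is served once every $D$ slots and loses nothing. Each data link is served with probability $1/2$. The stationary version of this schedule is a feasible plan, so $r^*=2$.

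A slot has \emph{mode} $i$ if a selector $(i,\tau)$ transmits in it, and mode 0 if no selector does. A \emph{window} consists of $D$ consecutive slots. Let $\theta_i$ be the fraction of its slots with mode $i$, and put $\kappa=1-\max_{i\ge1}\theta_i$. Fix a maximizing $i$ and call it the \emph{dominant} mode of the window.

\begin{fact}\label{guards}
The list $\Phi$ can be chosen so that, in every window of every schedule, at least a fraction $\kappa/8$ of the guards interfere with all the selectors that transmit in that window.
\hfill$\diamond$
\end{fact}

\begin{IEEEproof}
Fix the sequence of selectors in a window. If $\phi$ and $\gamma$ are uniform and independent, the values $\gamma-\phi_i$ are independent and uniform. Guard $(\phi,\gamma)$ then interferes with all these selectors with probability at least $\prod_{i\ge1}(1-\theta_i)$.

This product is at least $\kappa/4$. Indeed, if some $\theta_i\ge1/2$ with $i\ge1$, its factor equals $\kappa$ and the other factors multiply to at least $1/2$. Otherwise, $1-x\ge4^{-x}$ on $[0,1/2]$ shows that the product is at least $1/4$.

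Draw the entries of $\Phi$ independently and uniformly. The fractions of blocked guards for the different entries are then independent variables in $[0,1]$. If $\kappa>0$ then $\kappa\ge1/D$, and Chernoff's bound shows that their average is below $\kappa/8$ with probability at most $\exp(-|\Phi|/(32D))<(mD+1)^{-D}$. There are only $(mD+1)^D$ sequences of selectors, so a union bound completes the proof.
\end{IEEEproof}

\subsection{Near-optimal policies use few modes}

Write $\kappa(t)$ and $\theta_0(t)$ for the window that starts at slot $t$. In a slot of mode 0, at most a fraction $1/D$ of the guards transmit. By Fact \ref{guards}, at least a fraction $\kappa(t)/8-\theta_0(t)$ of the guard packets arriving in slot $t$ are lost.

Let $F$ be the number of slots of mode 0 among the first $K$. The selectors earn $K-F$ in these slots, and $\sum_{t\le K}\theta_0(t)\le F+D$. Hence
\[
\sum_{t\le K}r(t)\le2K+D-\frac18\sum_{t\le K}\kappa(t),\qquad \sum_{t\le K}r(t)\le2K-F .
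\]
From now on, take a policy as in the theorem, let $t$ be uniform on $\{1,\dots,K\}$ and independent of everything else, and let $K\to\infty$. For every fixed $s\ge0$,
\begin{equation}\label{rare}
E[\kappa(t+s)]\le16\epsilon+o(1),\qquad Pr(\text{slot }t+s\text{ has mode }0)\le2\epsilon+o(1).
\end{equation}

Put $D'=\lfloor D/2\rfloor\ge D/3$, $N=\lfloor m/(300\epsilon)\rfloor$ and $\ell=ND'$. The $N$ windows starting at $t,t+D',\dots,t+(N-1)D'$ cover the interval $[t,t+\ell)$. Let $Z$ be the sum of their values of $\kappa$. By (\ref{rare}) and Markov's inequality, $Z\le32\epsilon N$ with probability at least $1/2-o(1)$.

Suppose this event occurs. Two consecutive windows share at least $D/2$ slots, so if their dominant modes differ, their values of $\kappa$ add up to at least $1/2$. The number of distinct dominant modes is therefore at most $1+4Z<1+m/2$. Choose a set $\mathcal M\subset\{1,\dots,m\}$ of exactly $m/2$ modes that contains them. At most $DZ\le96\epsilon\ell\le\ell/4$ slots of the interval have a mode outside $\mathcal M$.

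Let $\nu_i$ be the number of slots of mode $i$ in the interval, and let $\nu=(\nu_1,\dots,\nu_m)$. The vector equal to $1$ on $\mathcal M$ and $-1$ elsewhere has sum zero and norm $\sqrt m$. On the above event, its inner product with $\nu$ is at least $\ell/2$. It follows that
\begin{equation}\label{imbalance}
E|\nu^\perp|\ge\frac\ell{4\sqrt m}-o(1),\qquad E[\nu_0]\le2\epsilon\ell+o(1).
\end{equation}

\subsection{The deficits}

During the interval, link $(l,\pm)$ sends at most
\[
A\nu_0+A\sum_{i\ge1}\nu_i\frac{1\pm\sigma_{li}}2=\frac A2\big(\ell+\nu_0\pm\langle\sigma_l,\nu\rangle\big)
\]
packets. Its counter receives $A\ell/2+X_{l,\pm}$ arrivals, where $X_{l,\pm}$ is a centered binomial variable with $E|X_{l,\pm}|\le\sqrt{A\ell}/2$. At time $t+\ell$, the two counters with index $l$ therefore add up to at least
\[
\frac A2\big(|\langle\sigma_l,\nu\rangle|-\nu_0\big)-|X_{l,+}|-|X_{l,-}| .
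\]
Average over $l$ and use Fact \ref{signs} and (\ref{imbalance}):
\[
E[\bar z(t+\ell)]\ge\frac{A\ell}4\Big(\frac1{16\sqrt m}-2\epsilon-\frac2{\sqrt\ell}\Big)-o(1).
\]
We have $\sqrt m\le1/(128\epsilon)$ and $\ell\ge m/(600\epsilon)\ge128^2m$. Each of the two subtracted terms in the parentheses is thus at most $1/(64\sqrt m)$. Since $\ell\ge Dm/(1800\epsilon)$,
\[
\liminf_{K\to\infty}\frac1K\sum_{k=1}^KE[\bar z(k)]\ge\frac{A\ell}{128\sqrt m}\ge\frac{AD\sqrt m}{230400\,\epsilon}.
\]
The choice of $m$ completes the proof. \hfill$\blacksquare$

\end{document}
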